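# Mistake Bounds for Maximum Entropy Discrimination with Unknown Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

The on-line maximum entropy algorithm analyzed by Long and Wu must be given a threshold and two margins. We determine what it costs to withhold them. At threshold $1/2$, their bound of $\frac{\ln n}{2\gamma^2}$ mistakes is achieved with no loss, for every $n$ and $\gamma$, by one algorithm that is not told $\gamma$. The sharper relative entropy bound $B$ cannot be kept. It must grow by $(\kappa+o(1))\ln B$ for an explicit $\kappa\le 1$, and this suffices. An unknown threshold costs a constant factor. We characterize the leading constants that can hold simultaneously for all thresholds and margins, and show that the best possible ratio to the tuned bound is $2/(e\ln 2)\approx 1.06$.

## 1 Introduction

This paper concerns the tuning of a maximum entropy method for on-line classification. In trial $t$, a deterministic algorithm sees the predictions $\mathbf x_t\in\{0,1\}^n$ of $n$ base classifiers, guesses a class, and is then told the true class $y_t$.

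Long and Wu [15], building on Jaakkola, Meila and Jebara [11], studied the algorithm $\mathrm{OME}_{b,\gamma_+,\gamma_-}$. It considers the distributions $\mathbf p$ with $\mathbf p\cdot\mathbf x\ge b+\gamma_+$ on past positive examples and $\mathbf p\cdot\mathbf x\le b-\gamma_-$ on past negative ones. It takes the one of largest entropy, and votes at threshold $b$. If some $\mathbf p^*$ meets these constraints on all trials, their proof bounds the number of mistakes by

$$\frac{D(\mathbf p^*\|\mathbf u)}{\min\{d(b+\gamma_+\|b),\ d(b-\gamma_-\|b)\}}. \tag{1}$$

Here $\mathbf u$ is uniform, $D$ is relative entropy, and $d$ is its binary version. For $b=1/2$ and $\gamma_+=\gamma_-=\gamma$, this gives their main bound, $\frac{\ln n}{2\gamma^2}$.

The three parameters describe examples that have not yet arrived. Margins that are too large leave no feasible distribution, and margins that are too small weaken the bound. Which of the parameters does a learner need to know?

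We show that, to first order, it needs only the *ratio* of the two margins, and that it cannot do without this ratio. There are three main results.

- One algorithm, whose hypothesis depends only on the set of examples seen, makes at most $\frac{\ln n}{2\gamma^2}$ mistakes for all $\gamma$ at once (Theorem 6).
- Let $B$ be the value of (1) at threshold $1/2$ and margin $\gamma$. For margins bounded away from $0$ and $1/2$, the best bound that can be guaranteed without knowing $\gamma$ is
$$B+\frac{2\gamma^2}{d(\frac12+\gamma\|\frac12)}\ln B\ \pm\ O(\ln\ln B)$$
(Theorems 8 and 9).
- When the threshold is also unknown, the achievable leading constants are described by a single parameter, which is the ratio of the margins (Theorem 11). In the worst case, every algorithm loses a factor $2/(e\ln2)$ against the best tuning of (1), and one algorithm loses no more (Corollary 14).

The earlier ways that we know of to avoid tuning lose either a constant factor or an additive term of order at least $1/\gamma^2$. The $p$-norm algorithms [10, 9] need no margin, and their bound is $e$ times that of [15]. A decreasing learning rate [5] loses a factor of 2. The bound for the Weighted Majority Algorithm [14], run over differently tuned copies, loses at least as much. Mixtures over the learning rate [4, 12] (see also [8, 17]) can be arranged to keep the leading constant. However, they add the description length of the rate to $\ln n$, so this length is divided by $\gamma^2$. The entropy argument of [15] also appears in recent work on selectivity estimation [20].

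Our upper bounds weight the candidate parameters exponentially, as in Vovk's Aggregating Algorithm [23], and compare the two possible futures, as in Littlestone's Standard Optimal Algorithm [13]. The new step is to regard the pair $(b-\gamma_-,b+\gamma_+)$ as a noisy binary channel. The strong data processing inequality [1] for this channel permits a very high learning rate. As a result, the description length of $\gamma$ is multiplied by $4\gamma^2$ before it is added to $\ln n$.

The logarithmic term above is thus Rissanen's price $\frac12\ln B$ for one unknown parameter [18], with this discount applied. The matching adversary uses a recursion of the kind found in feedback coding [19] and in minimax Gaussian estimation [22]. Our result on thresholds parallels the coding theorem for compound channels [3], and the constant $2/(e\ln 2)$ comes from an inequality in information theory [16, 21].

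The algorithms below combine many weighted votes, and their hypotheses need not be single weighted votes. The lower bounds apply to all deterministic algorithms, regardless of hypothesis class or running time.

## 2 Preliminaries

Boldface distributions are over the $n$ base classifiers. It suffices to consider finite sequences of trials, and $M$ always denotes the number of mistakes.

### 2.1 Margins and gaps

A *gap* is a pair $w=(w_0,w_1)$ with $0\le w_0<w_1\le1$. A distribution $\mathbf p$ *fits* $w$ on a set of examples if $\mathbf p\cdot\mathbf x\le w_0$ on the negative ones and $\mathbf p\cdot\mathbf x\ge w_1$ on the positive ones. It has *margin* $\gamma$ if it fits $(\frac12-\gamma,\frac12+\gamma)$.

For $\alpha\in[0,1]$, write $\alpha_0=1-\alpha$, $\alpha_1=\alpha$ and $w_\alpha=\alpha_0w_0+\alpha_1w_1$. The parameters $b,\gamma_+,\gamma_-$ correspond to the gap $w=(b-\gamma_-,b+\gamma_+)$ together with $\alpha=\gamma_-/(\gamma_++\gamma_-)$, so that $b=w_\alpha$.

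### 2.2 Relative entropy and mutual information

Let $D(\mathbf p\|\mathbf q)=\sum_ip_i\ln(p_i/q_i)$ and $d(a\|q)=D((a,1-a)\|(q,1-q))$. Define

$$J(r)=d\left(\tfrac{1+r}2\,\middle\|\,\tfrac12\right)=\sum_{i\ge1}\frac{r^{2i}}{2i(2i-1)},$$

so that $r^2/2\le J(r)\le r^2\ln2$. The *mutual information* and the *capacity* of a gap are

$$I_\alpha(w)=\sum_{y\in\{0,1\}}\alpha_y\,d(w_y\|w_\alpha),\qquad C(w)=\max_\alpha I_\alpha(w).$$

We use the following standard facts [6]. The function $I_\alpha(w)$ is continuous, is concave in $\alpha$, and vanishes at $\alpha\in\{0,1\}$. For $0<\alpha<1$,

$$I'_\alpha(w):=\frac{\partial I_\alpha(w)}{\partial\alpha}=d(w_1\|w_\alpha)-d(w_0\|w_\alpha),\qquad \sum_y\alpha_y\,d(w_y\|q)\ge I_\alpha(w)\ \text{ for all }q. \tag{2}$$

At the maximizing $\alpha$, both $d(w_y\|w_\alpha)$ equal $C(w)$. Moving the threshold within the gap decreases one of them. So the best tuning of (1) for a known gap gives $D(\mathbf p^*\|\mathbf u)/C(w)$.

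### 2.3 Information geometry

For a set $S$ of examples, let $F_S(w)$ be the minimum of $D(\mathbf p\|\mathbf u)$ over the $\mathbf p$ that fit $w$ on $S$, or $\infty$ if there are none. The following lemma is the main step in [15].

**Lemma 1 ([15])** *Suppose $\mathbf p$ attains $F_S(w)<\infty$, and let $q$ be the point of $[w_0,w_1]$ nearest to $\mathbf p\cdot\mathbf x$. Then, for both $y\in\{0,1\}$,*
$$F_{S\cup\{(\mathbf x,y)\}}(w)\ge F_S(w)+d(w_y\|q).$$

**Proof**: Assume the left side is finite and is attained by $\mathbf p'$. By Csiszár's Pythagorean inequality [7], it exceeds $F_S(w)$ by at least $D(\mathbf p'\|\mathbf p)\ge d(\mathbf p'\cdot\mathbf x\|\mathbf p\cdot\mathbf x)$. Let $y=1$. Either $q=w_1$, or $\mathbf p\cdot\mathbf x\le q<w_1\le\mathbf p'\cdot\mathbf x$. In both cases the increase is at least $d(w_1\|q)$. The case $y=0$ is symmetric. ∎

The *contraction coefficient* of a gap is

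$$s(w)=\left(\sqrt{w_1(1-w_0)}-\sqrt{w_0(1-w_1)}\right)^2.$$

It equals $4\gamma^2$ for the gap $(\frac12-\gamma,\frac12+\gamma)$, and $1/k$ for the gap $(0,1/k)$. The next lemma is a known strong data processing inequality (see [1]), whose short proof we include.

**Lemma 2** *For $0<\alpha<1$ and $0\le\nu\le1$, we have $d(w_\nu\|w_\alpha)\le s(w)\,d(\nu\|\alpha)$.*

**Proof**: Both sides, and their derivatives in $\nu$, vanish at $\nu=\alpha$. Put $P=\sqrt{w_1(1-w_0)}$ and $Q=\sqrt{w_0(1-w_1)}$, so that $w_1-w_0=P^2-Q^2$. The second derivatives of the two sides are
$$\frac{(P^2-Q^2)^2}{w_\nu(1-w_\nu)}\quad\text{and}\quad\frac{(P-Q)^2}{\nu(1-\nu)}.$$
The Cauchy–Schwarz inequality gives $w_\nu(1-w_\nu)\ge\nu(1-\nu)(P+Q)^2$, so the first is at most the second. ∎

**Lemma 3** *For $0<\alpha<1$ and $0\le q\le1$,*
$$\sum_y\alpha_y\exp\left(\frac{d(w_y\|w_\alpha)-d(w_y\|q)}{s(w)}\right)\le1.$$

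**Proof**: By continuity we may assume $0<q<1$. The function $f(a)=d(a\|w_\alpha)-d(a\|q)$ is affine in $a$. By the Gibbs variational formula, the logarithm of the sum is therefore
$$\max_\nu\left\{\frac{f(w_\nu)}{s(w)}-d(\nu\|\alpha)\right\}.$$
Since $f(w_\nu)\le d(w_\nu\|w_\alpha)$, Lemma 2 shows that this is at most $0$. ∎

## 3 Maximum Entropy with an Unknown Margin

In this section, we combine maximum entropy algorithms that share one value of $\alpha\in(0,1)$.

A *component* consists of a gap $w$ and numbers $\eta,E>0$ such that

$$\sum_y\alpha_y\exp\big(E-\eta\,d(w_y\|q)\big)\le1\quad\text{for all }q\in[0,1]. \tag{3}$$

Take countably many components $(w^j,\eta_j,E_j)$, with weights $\mu_j>0$ whose sum is at most 1. Define

$$\Phi(S,m)=\sum_j\mu_j\exp\big(mE_j-\eta_jF_S(w^j)\big),\qquad \tau(S)=\sup\{m\in\{0,1,2,\dots\}:\Phi(S,m)\le1\}.$$

Given the set $S$ of past examples and a new $\mathbf x$, the algorithm AME ("aggregated maximum entropy")

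- forms $S^y=S\cup\{(\mathbf x,y)\}$ for $y=0$ and $y=1$, and
- predicts the $y$ for which $\tau(S^y)$ is smaller, breaking ties in favor of 1.

**Proposition 4** *For every $j$, if $\mathbf p^*$ fits $w^j$ on all trials, then AME has*
$$M\le\frac{\eta_jD(\mathbf p^*\|\mathbf u)+\ln(1/\mu_j)}{E_j}.$$

**Proof**: We claim that $\Phi(S,m)\le1$ whenever $m$ mistakes have been made. This holds initially. Adding examples can only decrease $\Phi$, so correct predictions preserve it.

On any trial, Lemma 1 and (3) give
$$\sum_y\alpha_y\Phi(S^y,m+1)\le\Phi(S,m)\le1.$$
Hence $\max_y\tau(S^y)\ge m+1$. On a mistake, the true class attains this maximum. Since $\Phi$ is nondecreasing in $m$, the claim is preserved.

At the end, the $j$th term of $\Phi(S,M)$ is at most 1, and $F_S(w^j)\le D(\mathbf p^*\|\mathbf u)$. ∎

By Lemma 3, any gap becomes a component with $\eta=1/s(w)$ and $E=\min_yd(w_y\|w_\alpha)/s(w)$. This gives the following extension of (1).

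**Theorem 5** *For any $\alpha\in(0,1)$, any countable family of gaps $w^j$, and any weights $\mu_j$ as above, there is an instance of AME with the following guarantee. For every $j$, if $\mathbf p^*$ fits $w^j$ on all trials, then*
$$M\le\frac{D(\mathbf p^*\|\mathbf u)+s(w^j)\ln(1/\mu_j)}{\min_yd(w^j_y\|w^j_\alpha)}.$$

The added term is small enough to be paid for by the entropy of $\mathbf p^*$. This leads to our first main result.

**Theorem 6** *There is an instance of AME such that, for all $n$ and all $\gamma>0$, if some distribution has margin $\gamma$ on all trials, then $M\le\frac{\ln n}{2\gamma^2}$.*

**Proof**: Apply Theorem 5 with $\alpha=1/2$ and, for $j\geq 0$,
$$r_j=(1+j/6)^{-1/2},\qquad w^j=\left(\tfrac{1-r_j}2,\tfrac{1+r_j}2\right).$$
Thus $s(w^j)=r_j^2$, and the denominator in Theorem 5 is $J(r_j)$. Use the weights
$$\mu_0=0.51,\qquad \mu_j=\left(\tfrac{1-r_j}2\right)^{1/r_j^2}\quad(j\ge1).$$

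We first check their sum. The function $-\ln(1-r)-\frac94r^2$ vanishes at $0$. Its only local minimum in $(0,1)$ is at $2/3$, with value $\ln3-1>0$. It is therefore nonnegative, and $\mu_j\le e^{-9/4}2^{-1-j/6}$ for $j\ge1$. Hence
$$\sum_j\mu_j\le0.51+\frac{e^{-9/4}}{2(2^{1/6}-1)}<0.95.$$

Suppose some base classifier is right on every trial. The point mass on it fits $w^0=(0,1)$, so $M\ln2\le\ln(n/0.51)<\ln(2n)$. Thus
$$M\le\lceil\log_2n\rceil\le2\ln n\le\frac{\ln n}{2\gamma^2}.$$
The middle inequality is checked directly for $n\le6$, and follows from $1+\log_2n\le2\ln n$ for $n\ge7$.

Otherwise, every base classifier errs on some trial. Let $\mathbf p^*$ have margin $\gamma$. Then each $p_i^*$ is at most $\frac12-\gamma$, and in particular $2\gamma<1$. Choose $j\ge1$ with $r_j\le2\gamma<r_{j-1}$. We have
$$D(\mathbf p^*\|\mathbf u)\le\ln n+\ln\tfrac{1-r_j}2=\ln n-r_j^2\ln(1/\mu_j),$$
so Theorem 5 gives $M\le(\ln n)/J(r_j)$. Finally, since $i(2i-1)\le6^{i-1}$, the series for $J$ gives
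$$2J(r_j)\ge\frac{r_j^2}{1-r_j^2/6}=r_{j-1}^2>4\gamma^2.$$
This completes the proof. ∎

A variant that counts its mistakes achieves the same bound in polynomial time per trial. After $m$ mistakes, it computes both values $\Phi(S^y,m+1)$ to within $2^{-m}/100$, and predicts the $y$ with the larger estimate. Because $E_j\le\ln2$ and the weights decay geometrically, this takes $O(m+1)$ convex programs. The errors raise $\Phi$ by at most $0.04$ in total, so it stays below 1.

Theorem 5 also applies to disjunctions. Long and Wu obtain $ek\ln n$ mistakes with parameters that depend on the number $k$ of relevant variables. See [13, 2] for the corresponding bounds for Winnow.

**Corollary 7** *There is an instance of AME that, for every $k\geq 1$, makes at most $ek\ln(n/k)+e\ln(k(k+1))$ mistakes when the class is a disjunction of $k$ of the features.*

**Proof**: Take $\alpha=1/e$, $w^k=(0,1/k)$ and $\mu_k=1/(k(k+1))$. The uniform distribution on the relevant features fits $w^k$ and has relative entropy $\ln(n/k)$. We have $s(w^k)=1/k$. The inequality $d(a\|q)\ge a\ln(a/q)+q-a$ shows that the denominator in Theorem 5 is at least $1/(ek)$. ∎

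## 4 The Exact Price of an Unknown Margin

Theorem 6 uses the slack between $\frac{\ln n}{2\gamma^2}$ and (1). In this section, we compete with (1) itself. For a distribution $\mathbf p^*$ with margin $\gamma$, write

$$\rho=2\gamma,\qquad B=\frac{D(\mathbf p^*\|\mathbf u)}{J(\rho)},\qquad \kappa=\frac{\rho^2}{2J(\rho)}\in\left[\frac1{2\ln2},1\right].$$

When $\gamma$ is known, the bound $B$ has no slack. To see this, take $n=2^N$ base classifiers showing all possible patterns on $N$ trials, and contradict every prediction. The distribution under which a base classifier is right on each trial independently with probability $\frac12+\gamma$ has $B=N$.

It is convenient to use signs. Put $\boldsymbol\xi_t=2\mathbf x_t-\mathbf 1$ and $\sigma_t=2y_t-1$, so that margin $\gamma$ means $\sigma_t\,\mathbf p\cdot\boldsymbol\xi_t\ge\rho$. Let $\delta(r\|v)=d(\frac{1+r}2\|\frac{1+v}2)$. Direct substitution gives

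$$\delta(r\|\tanh\lambda)=J(r)-r\lambda+\ln\cosh\lambda. \tag{4}$$

**Theorem 8** *There is an algorithm such that, for all $n$, all $\gamma>0$, and every $\mathbf p^*$ with margin $\gamma$ on all trials,*
$$M\le B+\kappa\ln(1+B)+O\left(\ln\ln\frac{3+B}\gamma\right).$$
*The implied constant is absolute.*

**Proof**: We will aggregate copies of the multiplicative update in Section 5 of [15], for which the cost of underestimating the margin is only quadratic in the error.

Each copy has an interval $(r,r']$ with $0<r<r'\le1$. It keeps a distribution $\mathbf p$, initially $\mathbf u$, and a weight $W$, initially $\mu$. The initial weights sum to at most 1. On input $\boldsymbol\xi$, the copy chooses $\lambda$ so that $\tanh\lambda$ is the point of $[-r,r]$ nearest to $\mathbf p\cdot\boldsymbol\xi$. For $\sigma=\pm1$, it sets
$$W^\sigma=W\exp\left(\frac{r'\sigma\lambda-\ln\cosh\lambda}{r'^2}\right).$$
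The algorithm predicts a sign $\sigma$ for which the total of the $W^\sigma$ is largest. Nothing changes after a correct prediction. After a mistake with true sign $\sigma$, each copy

- replaces $W$ by $W^\sigma$, and
- if $v=\sigma\,\mathbf p\cdot\boldsymbol\xi$ is less than $r$, multiplies $p_i$ by $\frac{1+r}{1+v}$ for the base classifiers that were right, and by $\frac{1-r}{1-v}$ for the others.

All the $p_i$ remain positive, and some base classifier is right on each trial, so $v>-1$. By Lemma 3 and (4), $W^{+}+W^{-}\le2W$. The total weight therefore never exceeds 1.

Consider a copy with $\rho\in(r,r']$. If its distribution is updated, $D(\mathbf p^*\|\mathbf p)$ drops by
$$\frac{1+v^*}2\ln\frac{1+r}{1+v}+\frac{1-v^*}2\ln\frac{1-r}{1-v},\qquad\text{where } v^*=\sigma\,\mathbf p^*\cdot\boldsymbol\xi\ge\rho.$$
This expression is increasing in $v^*$, so it is at least
$$\delta(\rho\|v)-\delta(\rho\|r)\ \ge\ \delta(\rho\|\tanh(\sigma\lambda))-\delta(\rho\|r).$$
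If the distribution is not updated, the right side is zero.

Let $A=\sum\sigma_t\lambda_t$ and $Q=\sum\ln\cosh\lambda_t\ge0$, where both sums run over the mistakes. Summing the drops and using (4),
$$MJ(\rho)\le D(\mathbf p^*\|\mathbf u)+M\delta(\rho\|r)+(\rho A-Q).$$
The final weight of the copy is at most 1, so $r'A-Q\le r'^2\ln(1/\mu)$. Also $\rho A-Q\le(\rho/r')(r'A-Q)$. Therefore

$$MJ(\rho)\le D(\mathbf p^*\|\mathbf u)+M\delta(\rho\|r)+\rho r'\ln(1/\mu). \tag{5}$$

It remains to choose the copies. For integers $k,i\ge0$, let $\theta_{k,i}=\frac\pi2\exp(-i2^{-k})$, and use a copy with
$$(r,r']=(\sin\theta_{k,i+1},\ \sin\theta_{k,i}],\qquad \mu=\frac{2^{-k}}{(k+2)^2(2+i2^{-k})^2}.$$
The weights sum to at most $\sum_k(k+2)^{-2}<1$.

Write $\rho=\sin\theta$ with $0<\theta\le\pi/2$, so that $\rho\le\theta\le\pi\rho/2$. For each $k$, the copy whose interval contains $\rho$ satisfies
$$\delta(\rho\|r)\le\frac{(\rho-r)^2}{1-r^2}\le(\theta-\theta_{k,i+1})^2\le3\cdot4^{-k}\rho^2.$$
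It also satisfies $r'\le\rho\exp(2^{-k})\le\rho(1+2^{1-k})$ and $i2^{-k}\le\ln(1/\gamma)$.

Assume $M\ge1$, and take $k=\lceil\log_4M\rceil$. Then (5) gives
$$
\begin{aligned}
M&\le B+2\kappa\Big(3+(1+2^{1-k})\big(k\ln2+2\ln(k+2)+2\ln(2+\ln\tfrac1\gamma)\big)\Big)\\
&\le B+\kappa\ln M+O\left(\ln\ln\frac{3M}\gamma\right).
\end{aligned}
$$
This implies $M\le2B+O(\ln\ln(3/\gamma))$. Substituting that estimate on the right completes the proof. ∎

Next, we show that the coefficient $\kappa$ cannot be improved on any interval of margins.

**Theorem 9** *Fix $\gamma_0\in(0,1/2)$. For every large enough $N$ there is an $n$ with the following property. For every algorithm, there are a sequence of trials, a margin $\gamma\in[\gamma_0,\gamma_0+3/\ln N]$, and a distribution $\mathbf p^*$ with margin $\gamma$, such that $B\ge N$ and*
$$M\ge B+\kappa\ln B-O(\ln\ln B).$$
*The implied constant depends only on $\gamma_0$.*

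**Proof**: The first $N$ trials will make the margin visible in the accuracy of a random base classifier. The remaining trials will ask increasingly fine questions about that accuracy. The adversary contradicts every prediction, and chooses the margin last.

Put $\rho_0=2\gamma_0$ and $\epsilon=1/\ln N$. Let
$$H_t=\epsilon^{-3}(1+\epsilon)^t,\qquad\beta_t=\sqrt{H_t-H_{t-1}},$$
and let $T$ be the largest integer with $H_T\le N$. Then $T=O(\ln^2N)$ and $(T+1)\epsilon\ge\ln N-3\ln\ln N$.

The base classifiers are the tuples
$$(a_1,\dots,a_N,c_1,\dots,c_T)\in\{\pm1\}^N\times\{1,\dots,K\}^T,$$
where $K$ is chosen below. In trial $i\le N$, such a classifier predicts $a_i$. Let $\sigma'_i$ be the resulting true sign, and put $Z=\frac1N\sum_i\sigma'_ia_i$.

Start with $m_0=\rho_0+3\epsilon$. In trial $N+t$, a base classifier predicts $+1$ if and only if
$$c_t\le K\,\frac{1+\tanh\lambda_t}2,\qquad\text{where }\lambda_t=\beta_t(Z-m_{t-1}).$$
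Write $\sigma_t$ for the true sign of this trial, and set
$$m_t=m_{t-1}+\sigma_t\rho_0\beta_t/H_t.$$
The algorithm makes $M=N+T$ mistakes.

Take $\rho=m_T$ and $\gamma=\rho/2$. Since
$$\sum_{t\geq 1}\beta_t/H_t\le\epsilon^2\sum_{t\geq 1}(1+\epsilon)^{-t/2}\le3\epsilon,$$
we have $\rho_0\le\rho\le\rho_0+6\epsilon<1$.

Define $\mathbf p^*$ as follows. The signs $\sigma'_ia_i$ are independent with mean $\rho$. Given them, the $c_t$ are independent. Each $c_t$ spreads probability $\frac{1+\rho}2$ evenly over the values that give a correct prediction, and the rest evenly over the other values. Both sets of values are nonempty when $K$ is large. Thus $\mathbf p^*$ has margin $\gamma$ on every trial.

By the chain rule for relative entropy, as $K\to\infty$,
$$D(\mathbf p^*\|\mathbf u)\to NJ(\rho)+\sum_{t=1}^T\mathbf E_{\mathbf p^*}\,\delta(\rho\|\tanh(\sigma_t\lambda_t)).$$
There are finitely many sign sequences, so $K$ can be fixed in advance to make the error at most 1 for all of them. The chain rule also gives $D(\mathbf p^*\|\mathbf u)\ge NJ(\rho)$, that is, $B\ge N$.

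Under $\mathbf p^*$, the variable $Z$ has mean $\rho$ and variance at most $1/N$. Put
$$A=\sum_t\sigma_t\beta_t(\rho-m_{t-1}),\qquad Q=\frac12\sum_t\beta_t^2(\rho-m_{t-1})^2.$$
Using (4), the inequality $\ln\cosh\lambda\le\lambda^2/2$, and $\sum_t\beta_t^2\le N$, we obtain

$$D(\mathbf p^*\|\mathbf u)\le MJ(\rho)-(\rho A-Q)+\tfrac32. \tag{6}$$

Expanding the definition of $m_t$ shows that
$$\rho_0\sigma_t\beta_t(\rho-m_{t-1})-\frac{\beta_t^2}2(\rho-m_{t-1})^2=\frac{\rho_0^2\beta_t^2}{2H_t}+\frac{H_{t-1}}2(\rho-m_{t-1})^2-\frac{H_t}2(\rho-m_t)^2.$$
Sum this over $t$. The last two terms telescope, and $\rho=m_T$, so
$$\rho_0A-Q\ge\frac{\rho_0^2}2\cdot\frac{T\epsilon}{1+\epsilon}.$$
In particular $A\ge0$, so $\rho A-Q\ge\rho_0A-Q$. Since $\rho^2-\rho_0^2=O(1/\ln N)$, this yields
$$\rho A-Q\ge\frac{\rho^2}2\ln N-O(\ln\ln N).$$

Dividing (6) by $J(\rho)$ now gives $M\ge B+\kappa\ln N-O(\ln\ln N)$. For large $N$ it follows that $N\le B\le M=N+O(\ln^2N)$, so $\ln N$ may be replaced by $\ln B$. ∎

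The term $\ln\ln(1/\gamma)$ in Theorem 8 is also needed, up to a constant factor.

**Proposition 10** *For every $\ell\geq 1$ there is an $n$ such that every algorithm can be forced to make $\ell$ mistakes with $B\le32$ and $\gamma\ge4^{-2^\ell}/8$.*

**Proof**: Split the base classifiers into two halves. For $r\in\{4^{-1},4^{-2},\dots,4^{-2^\ell}\}$, let $\mathbf p_r$ be uniform within each half and give the first half weight $\frac{1+r}2$.

For $m=4^{-j}/2$ with $1\le j<2^\ell$, consider the instance on which a fraction $1/(1+m)$ of the first half predicts $+1$, and all other base classifiers predict $-1$. Choose $n$ so that these fractions can be realized. Then $\mathbf p_r\cdot\boldsymbol\xi=(r-m)/(1+m)$, which has the sign of $r-m$ and absolute value at least $r/4$.

Binary search over $r$ therefore forces $\ell$ mistakes, and the surviving $\mathbf p_r$ has margin $r/8$. Finally, $B=J(r)/J(r/4)\le32$. ∎

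## 5 Unknown Thresholds

So far, all the combined algorithms have shared one value of $\alpha$. In this section, we show that this restriction applies to every learner.

Let $R$ be a positive function on a nonempty set $\mathcal W$ of gaps. Call $R$ *achievable* if one algorithm has the following guarantee. For every $w\in\mathcal W$ and $\epsilon>0$ there is a constant $c$, independent of $n$, such that
$$M\le(1+\epsilon)\frac{D(\mathbf p^*\|\mathbf u)}{R(w)}+c$$
whenever $\mathbf p^*$ fits $w$ on all trials.

**Theorem 11** *$R$ is achievable if and only if there is one $\alpha\in(0,1)$ such that $R(w)\le I_\alpha(w)$ for all $w\in\mathcal W$.*

For the lower bound, we use a random covering argument of the kind familiar from rate-distortion theory [6]. One gap will account for the labelings with many positive examples, and another for those with few.

**Lemma 12** *Suppose $0<\alpha<1$, $I'_\alpha(w)\le0\le I'_\alpha(w')$ and $\epsilon>0$. For every large enough $N$, there are $N$ instances and two groups of base classifiers, of sizes*
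$$\lceil e^{N(I_\alpha(w)+\epsilon)}\rceil\quad\text{and}\quad\lceil e^{N(I_\alpha(w')+\epsilon)}\rceil,$$
*with the following property. For every labeling of the instances, either a distribution on the first group fits $w$, or a distribution on the second group fits $w'$.*

**Proof**: Let all predictions of the first group be independent, each equal to 1 with probability $q=w_\alpha\in(0,1)$. Fix a labeling with $N_1$ positive and $N_0$ negative examples, where $\nu=N_1/N\ge\alpha$. Call a base classifier *good* if it predicts 1 on exactly $k_y$ of the examples of class $y$, where
$$k_1=\min\{N_1,\lceil w_1N_1\rceil+1\},\qquad k_0=\max\{0,\lfloor w_0N_0\rfloor-1\}.$$
An empty class is ignored.

By the usual estimate for binomial probabilities [6], a base classifier is good with probability at least
$$(N+1)^{-2}\exp\Big(-\sum_yN_y\,d(k_y/N_y\|q)\Big).$$
We have $|k_y-w_yN_y|\le2$, and $d(\cdot\|q)$ is bounded and uniformly continuous. So the sum in the exponent is $\sum_yN_yd(w_y\|q)+o(N)$, uniformly over labelings. By (2),
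$$\sum_yN_y\,d(w_y\|q)=N\big(I_\alpha(w)+(\nu-\alpha)I'_\alpha(w)\big)\le NI_\alpha(w).$$
The expected number of good classifiers is thus at least $e^{\epsilon N/2}$ for large $N$. By the Chernoff bound, there are at least $N^4$ of them, except with probability at most $e^{-N^2}$.

Condition on which classifiers are good. They remain independent. On a given positive example, each predicts 1 with probability $k_1/N_1$, which is either 1 or at least $w_1+1/N$. On a given negative example, this probability is either 0 or at most $w_0-1/N$. By Hoeffding's inequality, the uniform distribution on the good classifiers fails to fit $w$ with probability at most $Ne^{-2N^2}$.

A union bound over at most $2^N$ labelings shows that some choice of the first group works for all labelings with $\nu\ge\alpha$. The same argument, applied to $w'$, gives a second group that works for all labelings with $\nu\le\alpha$. ∎

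**Proof** (of Theorem 11): We first show that $I_\alpha$ is achievable on the set of all gaps. Let $a=\min\{\alpha,1-\alpha\}$. For each rational gap $w$ and each integer $k\ge1/a$, put
$$\eta=\frac1{kI_\alpha(w)},\qquad E=\frac1k-\frac1{2ak^2}.$$

To check (3), let $z_y=\eta\,d(w_y\|q)$. By (2), $\sum_y\alpha_yz_y\ge1/k$. Decreasing the $z_y$ only increases the left side of (3), so we may assume that they are nonnegative and that equality holds. Then $z_y\le1/(ak)$, and
$$\sum_y\alpha_ye^{-z_y}\le\sum_y\alpha_y\left(1-z_y+\frac{z_y^2}2\right)\le1-E\le e^{-E}.$$

Give these components any positive weights $\mu_{w,k}$ that sum to 1. If $\mathbf p^*$ fits the rational gap $w$, Proposition 4 yields
$$\left(1-\frac1{2ak}\right)M\le\frac{D(\mathbf p^*\|\mathbf u)}{I_\alpha(w)}+k\ln\frac1{\mu_{w,k}}.$$
A distribution that fits a gap also fits every narrower gap. Since $I_\alpha$ is continuous and $k$ can be taken arbitrarily large, $I_\alpha$ is achievable.

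For the converse, suppose no $\alpha$ works. The sets
$$U(w)=\{\alpha\in[0,1]:I_\alpha(w)\ge R(w)\}$$
are closed intervals, possibly empty, and they have no common point. So either one of them is empty or two of them are disjoint.

- If $U(w)$ is empty, take $w'=w$ and let $\alpha$ maximize $I_\alpha(w)$.
- Otherwise, some $U(w)$ lies strictly to the left of some $U(w')$. Take $\alpha$ strictly between them.

In both cases, concavity gives $I'_\alpha(w)\le0\le I'_\alpha(w')$, while $I_\alpha(w)<R(w)$ and $I_\alpha(w')<R(w')$.

Apply Lemma 12, and replicate the base classifiers evenly within each group so that the two groups have the same size. Present the $N$ instances and contradict every prediction. For some $\tilde w\in\{w,w'\}$, a distribution on the corresponding group fits $\tilde w$. Spreading it evenly over the replicas gives a $\mathbf p^*$ with
$$D(\mathbf p^*\|\mathbf u)\le N(I_\alpha(\tilde w)+\epsilon)+\ln4.$$
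Choose $\epsilon$ so that $(1+\epsilon)(I_\alpha(\tilde w)+\epsilon)<R(\tilde w)$ for both gaps. Then $M=N$ contradicts achievability for large $N$. ∎

To compare this with the tuned bound, we use the following inequality.

**Lemma 13 ([16, 21])** *For every binary-input channel, the mutual information under the uniform input is at least $(e\ln2)/2$ times the capacity. In particular, $I_{1/2}(w)\ge\frac{e\ln2}2\,C(w)$ for every gap $w$.*

**Corollary 14** *Consider the constants $\Lambda$ for which one algorithm, for every fixed gap $w$, makes at most*
$$(\Lambda+o(1))\frac{\ln n}{C(w)}$$
*mistakes, as $n\to\infty$, whenever some distribution fits $w$. The smallest such constant is $\Lambda=\dfrac2{e\ln2}$.*

**Proof**: The upper bound follows from Theorem 11 with $\alpha=1/2$, Lemma 13, and $D(\mathbf p^*\|\mathbf u)\le\ln n$.

For the lower bound, take the gaps $w=(0,1/k)$ and $w'=(1-1/k,1)$, which arise from disjunctions and conjunctions. By symmetry, $I_\alpha(w')=I_{1-\alpha}(w)$. The two gaps therefore have equal capacities, equal values of $I_{1/2}$, and opposite derivatives at $1/2$. Lemma 12 forces $N$ mistakes with $\ln n\le N(I_{1/2}(w)+\epsilon)+\ln4$. Since $\epsilon$ is arbitrary,
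$$\Lambda\ge\frac{C(w)}{I_{1/2}(w)}\ge\frac{I_{1/e}(w)}{I_{1/2}(w)}.$$
As $k\to\infty$, we have $kI_\alpha(w)\to\alpha\ln(1/\alpha)$. The last ratio thus tends to $\frac{1/e}{(\ln2)/2}=\frac{2}{e\ln 2}$. ∎

The upper bound in Corollary 14 can be attained in polynomial time per trial. Enumerate the components and keep only the first $n$, so that each fixed component is present once $n$ is large. Halve their weights, and evaluate $\Phi$ approximately as described after Theorem 6.
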